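# An Enlarged Achievable Region and Exact Capacity Regions for Multiple Access Wiretap Channels with Confidential and Open Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the $K$-user discrete memoryless multiple access wiretap (MAC-WT) channel in which each user has a confidential and an open message. We derive a single-letter achievable region under strong secrecy, valid for every such channel. It contains the best previously known region, even after prefixing, time sharing and superposition coding are added to the latter. We then prove that it is the whole capacity region for two finite-field classes. In both, the legitimate receiver has symmetric noise and the eavesdropper's noise is no worse. The first class consists of $K$-user vector channels whose square invertible channel matrices meet a rank condition. For fixed $K$ and field, this condition fails for a fraction of matrices that is exponentially small in the dimension. The second class consists of two-user fading channels whose gain equals the eavesdropper's at least half of the time. On a ternary channel of this class, the earlier region permits no confidential rate at all, yet the secrecy sum capacity is positive.

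## I. Introduction

Wireless signals reach unintended receivers as readily as intended ones. Physical layer security protects them by coding, without keys and without limits on the adversary's computing power. Its foundations are the results of Wyner [3] and of Csiszár and Körner [4] for one sender, a legitimate receiver (Bob) and an eavesdropper (Eve).

In an uplink, several users share the channel, and only part of their traffic is confidential. Tekin and Yener [5] considered such users on a Gaussian channel. Xu, Yang, Wong and Caire [1] corrected the region of [5] and gave an achievable region for the discrete memoryless (DM) MAC-WT channel under weak secrecy. Xu, Wong and Caire [2] enlarged it and proved strong secrecy. To our knowledge, theirs is the best region available for this model, and they note that matching converses are generally open. Regions for confidential messages alone appear in [6], [7] and, with entangled senders allowed, in [8]. These results use independently drawn codebooks.

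Algebraic codes can outperform such codebooks, as Körner and Marton [9] showed. For DM networks without secrecy, the idea was developed with coset codes in [10], [11]. For Gaussian wiretap networks, structured signals yield secure degrees of freedom [12], [13], and Xie and Ulukus determined these for the $K$-user MAC-WT channel [14], [15]. Finite-field counterparts of Gaussian alignment, without secrecy, were studied in [16].

The contributions of this paper are as follows.

- We give an achievable region for every DM MAC-WT channel (Theorem 1). It allows any finite family of random linear checks, several streams per user, and structured jamming that Bob does not decode. It contains the regions of [1], [2] and their extensions by prefixing, time sharing and superposition (Theorem 2).
- We determine the full $2K$-dimensional capacity region of a finite-field vector channel (Theorem 3). The channel matrices are square and invertible and meet a generic rank condition, Bob's noise is symmetric, and Eve's noise is no worse.
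- Under the same noise assumptions, we determine the capacity region of a two-user fading channel whose gain equals Eve's with probability at least $1/2$ (Theorem 4).
- We show that the improvement is strict for every $K\ge2$. On one two-user channel, it turns a zero secrecy rate into the positive secrecy sum capacity (Theorem 5).

Several ideas are borrowed. Sorting competing sequences by their linear dependence follows [11], and fixing random hash values to define a code follows [17]. The jamming pattern and the converse argument of Theorem 3 adapt those of [14], [15].

Section II presents the model and the new region. Sections III and IV give the capacity results, Section V compares the regions, and Section VI concludes.

*Notations:* $\mathcal K=\{1,\dots,K\}$, $\bar{\mathcal S}=\mathcal K\setminus\mathcal S$, $X_{\mathcal S}=(X_k)_{k\in\mathcal S}$, $R(\mathcal S)=\sum_{k\in\mathcal S}R_k$ and $[x]^+=\max(x,0)$. Logarithms are to base 2. $\mathbb F$ is a finite field and $\lambda=\log|\mathbb F|$. For a subspace $D$, $W+D$ is the coset containing $W$.

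## II. DM MAC-WT Channel

### A. Channel Model

The channel $p(y,z|x_{\mathcal K})$ has finite alphabets. Bob observes $Y$ and Eve observes $Z$. User $k$ has a confidential message $M_k^{\rm s}$ of rate $R_k^{\rm s}$ and an open message $M_k^{\rm o}$ of rate $R_k^{\rm o}$. All messages are independent and uniform, and each encoder may use private randomness. Put $M_k=(M_k^{\rm s},M_k^{\rm o})$ and $R_k=R_k^{\rm s}+R_k^{\rm o}$.

A nonnegative rate tuple is *achievable* if there are codes of length $n\to\infty$ for which Bob's error probability for $M_{\mathcal K}$ and the leakage $I(M^{\rm s}_{\mathcal K};Z^n)$ both vanish. The *capacity region* is the closure of the set of achievable tuples. Our converses need only $I(M^{\rm s}_{\mathcal K};Z^n)=o(n)$, so they also hold under the weak secrecy of [1].

### B. Main Results

**Definition 1.** A *configuration* consists of the following.

1. A field $\mathbb F$ and a pmf $p(q)\prod_kp(w_k,x_k|q)$, where $Q$ is finite-valued and $W_k\in\mathbb F^{d_k}$. Write $W=(W_1,\dots,W_K)$, with values in $\mathcal W=\bigoplus_k\mathbb F^{d_k}$.
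2. Finitely many *check types*. Type $l$ has a weight $r_l\ge0$ and a vector space $\mathcal H_l$ of tuples $h=(a_1,\dots,a_K,b_1,\dots,b_K)$. Here $a_k$ and $b_k$ are matrices with $d_k$ columns, of fixed sizes within the type.

The *frozen* maps $a_k$ produce values that are fixed in advance and define the code. The *message* maps $b_k$ produce values that carry information. Bob is not asked to decode anything else.

For $\mathcal S\subseteq\mathcal K$, let $h_{\mathcal S}(w)=\big((a_kw_k)_{k\in\mathcal K},(b_kw_k)_{k\in\mathcal S}\big)$. For a subspace $D\subseteq\mathcal W$, let
$$D_{l,\mathcal S}=\operatorname{span}\{h_{\mathcal S}(w):h\in\mathcal H_l,\ w\in D\},\qquad \rho_{\mathcal S}(D)=\sum_lr_l\dim D_{l,\mathcal S}.$$
For a finite-valued $T$ jointly distributed with $(Q,W)$, define
$$E_{\mathcal S}(T)=\max_D\big\{H(W|W+D,T,Q)-\rho_{\mathcal S}(D)\big\},\qquad J_{\mathcal S}(T)=E_{\mathcal S}(\emptyset)-E_{\mathcal S}(T),\tag{1}$$
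where the argument $\emptyset$ means that $T$ is constant. Finally, let
$$f(\mathcal S)=J_{\bar{\mathcal S}}(Y)-J_{\mathcal K}(Y),\qquad g(\mathcal S)=J_{\emptyset}(Z)-J_{\mathcal S}(Z).$$

**Theorem 1.** *For every configuration, each rate tuple satisfying*
$$R^{\rm s}(\mathcal S)+R^{\rm o}(\mathcal S\setminus\mathcal S_1)\le[f(\mathcal S)-g(\mathcal S_1)]^+,\qquad\forall\,\mathcal S_1\subseteq\mathcal S\subseteq\mathcal K,\tag{2}$$
*lies in the capacity region. Hence so does the closed convex hull $\mathscr R$ of all such tuples.*

*Proof:* See Appendix A. ∎

A check type is *private* to a block of coordinates of $W_k$ if one of $a_k,b_k$ ranges over all linear functionals of that block, and all other matrices are zero. It adds its weight to $\rho_{\mathcal S}(D)$ exactly when $D$ has a nonzero projection on the block and, in the case of $b_k$, also $k\in\mathcal S$.

We call a block *data* if it has a private message check of weight $\log|\mathcal W|$. Since $D=\{0\}$ gives the value zero in (1), the maximum may be restricted to subspaces that vanish on the data blocks of the users in $\mathcal S$.

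**Remark 1.** Take $Q$ constant, let each $W_k=X_k$ be data, and use no other checks. Then $f(\mathcal S)=I(X_{\mathcal S};Y|X_{\bar{\mathcal S}})$ and $g(\mathcal S)=I(X_{\mathcal S};Z)$, so (2) becomes Theorem 1 and Lemma 1 of [1].

We next compare $\mathscr R$ with earlier regions. Fix a pmf $p(q)\prod_kp(v_k,x_k|q)$ and a set $\mathcal K'\subseteq\mathcal K$, and write
$$f_0(\mathcal S)=I(V_{\mathcal S};Y|V_{\bar{\mathcal S}},Q),\qquad g_0(\mathcal S)=I(V_{\mathcal S};Z|V_{\mathcal K\setminus\mathcal K'},Q).$$
With prefixing and time sharing added, the region of [2, Theorem 3] is given by $R^{\rm s}(\mathcal K\setminus\mathcal K')=0$ and
$$R^{\rm s}(\mathcal S)+R^{\rm o}(\mathcal S\setminus\mathcal S_1)\le[f_0(\mathcal S)-g_0(\mathcal S_1)]^+,\qquad\forall\,\mathcal S\subseteq\mathcal K,\ \mathcal S_1\subseteq\mathcal S\cap\mathcal K'.\tag{3}$$

For a stronger benchmark, give each user a superposition layer as in [4]. The *unstructured region* $\mathscr R_{\rm u}$ is the closed convex hull of the tuples for which there exist such a pmf, functions $U_k$ of $V_k$, and numbers $0\le L'_k\le L_k$ with $R_k\le L_k$ and
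$$L(\mathcal A)+L'(\mathcal S\setminus\mathcal A)\le I(V_{\mathcal S};Y|U_{\bar{\mathcal A}},V_{\bar{\mathcal S}},Q),\qquad\forall\,\mathcal A\subseteq\mathcal S\subseteq\mathcal K,\tag{4}$$
$$R^{\rm s}(\mathcal S)+I(V_{\mathcal S};Z|U_{\mathcal K},Q)\le L'(\mathcal S),\qquad\forall\,\mathcal S\subseteq\mathcal K.\tag{5}$$

**Theorem 2.** *Every region (3) is contained in $\mathscr R_{\rm u}$, and $\mathscr R_{\rm u}\subseteq\mathscr R$.*

*Proof:* See Appendix B. ∎

Both capacity results use the following configuration. Each user owns some *streams* $W_s$, which are independent and uniform on $\mathbb F^d$, and its input is a function of them. Some streams are data, and the others are *jamming* streams. One frozen check type, of weight $d\lambda-\kappa$ with $0\le\kappa\le d\lambda$, applies the same arbitrary linear functional to every stream.

Let $\mathcal P_{\mathcal S}$ be the set of all streams except the data streams of the users in $\mathcal S$. For a subspace $\Lambda\subseteq\mathbb F^{\mathcal P_{\mathcal S}}$, let $D_\Lambda$ be spanned by the vectors $(\ell_sv)_s$ with $\ell\in\Lambda$ and $v\in\mathbb F^d$, extended by zero outside $\mathcal P_{\mathcal S}$.

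**Lemma 1.** *In this configuration,*
$$J_{\mathcal S}(T)=\min_{\Lambda\subseteq\mathbb F^{\mathcal P_{\mathcal S}}}\big\{\kappa\operatorname{codim}\Lambda+I(W;T|W+D_\Lambda)\big\}.\tag{6}$$

*Proof:* Let $D$ vanish outside $\mathcal P_{\mathcal S}$. Let $\Lambda$ be the span of $(\varphi(w_s))_s$ over all $w\in D$ and all functionals $\varphi$. Then $D\subseteq D_\Lambda$, and both subspaces have penalty $(d\lambda-\kappa)\dim\Lambda$. So $D_\Lambda$ is at least as good as $D$ in (1). Since $H(W|W+D_\Lambda)=d\lambda\dim\Lambda$,
$$E_{\mathcal S}(T)=\max_\Lambda\{\kappa\dim\Lambda-I(W;T|W+D_\Lambda)\}.$$
Subtracting this from $E_{\mathcal S}(\emptyset)=\kappa|\mathcal P_{\mathcal S}|$ gives (6). ∎

## III. Finite-Field Vector MAC-WT Channel

This section treats a finite-field counterpart of the Gaussian vector channel of [1]. Let $K\ge2$, $X_k\in\mathbb F^d$ and
$$Y=\Big(\sum_k\mathbf H_kX_k+N,\ B\Big),\qquad Z=\Big(\sum_k\mathbf G_kX_k+N',\ B'\Big).\tag{7}$$
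All $\mathbf H_k,\mathbf G_k$ are invertible $d\times d$ matrices. The pairs $(N,B)$ and $(N',B')$ are independent of the inputs, and $B,B'$ are finite-valued receiver states such as erasure flags. Put $\mathbf F_k=\mathbf G_k\mathbf H_k^{-1}$, $\nu=K(K-1)+1$ and $C=d\lambda-H(N|B)$. We assume $C>0$ and the following.

- **(A1)** Given $B$, all nonzero values of $N$ are equally likely.
- **(A2)** The channel $x\mapsto(x+N,B)$ is a degraded version of $x\mapsto(x+N',B')$.
- **(A3)** Every nontrivial linear combination of the $\nu$ matrices $\mathbf I$ and $\mathbf F_k^{-1}\mathbf F_j$, $j\ne k$, has a kernel of dimension at most $d/\nu$.

Condition (A1) covers noiseless, erasure and $|\mathbb F|^d$-ary symmetric channels. Condition (A2) holds, for example, if Eve is noiseless or has the same noise law as Bob. It does not make $Y$ a degraded version of $Z$, since their matrices differ.

**Theorem 3.** *Under (A1)–(A3), the capacity region of (7) equals $\mathscr R$ and consists of the tuples with*
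$$R(\mathcal K)\le C,\qquad R_k^{\rm s}\le R^{\rm o}(\mathcal K\setminus\{k\})+(K-1)\big(C-R(\mathcal K)\big),\quad\forall\,k\in\mathcal K.\tag{8}$$

*Proof:* See Appendix C. ∎

**Lemma 2.** *If $d\ge2$ and the $\mathbf H_k,\mathbf G_k$ are independent uniform invertible matrices, then (A3) fails with probability at most $3|\mathbb F|^{\nu+1-d/\nu}$.*

*Proof:* See Appendix D. ∎

Small examples also exist. For scalar gains in $\mathbb F_{p^d}$, viewed as matrices over $\mathbb F_p$, (A3) holds whenever the $\nu$ elements are linearly independent over $\mathbb F_p$. For $K=2$, it suffices that $\mathbf F_1^{-1}\mathbf F_2$ have degree at least three over $\mathbb F_p$.

**Remark 2.** Without open messages, (8) is $C$ times the Gaussian secure degrees-of-freedom region of [15], and the secrecy sum capacity is $K(K-1)C/\nu$. Here the statement is exact at every noise level allowed by (A1) and (A2). At full throughput, $R(\mathcal K)=C$, the largest confidential sum rate is $(K-1)C/K$.

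## IV. Fading MAC-WT Channel

Let $K=2$, $X_k\in\mathbb F$ and
$$Y=(X_1+AX_2+N,\ B,\ A),\qquad Z=(X_1+X_2+N',\ B').\tag{9}$$
The gain $A\in\mathbb F\setminus\{0\}$ is drawn afresh at each channel use, independently of the inputs and noises. The users do not know it.

**Theorem 4.** *If (A1) and (A2) hold with $d=1$, and $\beta=P\{A=1\}\ge1/2$, then the capacity region of (9) equals $\mathscr R$ and consists of the tuples with*
$$R_1+R_2\le C,\qquad R^{\rm s}(\mathcal K)\le(1-\beta)C,\qquad R^{\rm s}(\mathcal K)+R_k\le C,\quad k=1,2.\tag{10}$$

*Proof:* See Appendix E. ∎

## V. Comparison with the Unstructured Region

**Theorem 5.** *Let Eve be noiseless.*

*(a) In (7), let Bob see $\sum_k\mathbf H_kX_k$ with probability $\theta\in(0,1/K]$, and an erasure otherwise. Then every tuple in $\mathscr R_{\rm u}$ with $R(\mathcal K)=C$ has $R^{\rm s}(\mathcal K)=0$. Under (A3), $\mathscr R$ contains a tuple with $R(\mathcal K)=C$ and $R^{\rm s}(\mathcal K)=(K-1)C/K$.*

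*(b) In (9), let $\mathbb F=\mathbb F_3$, let $A$ be uniform on $\{\pm1\}$, let $B$ be constant, and let $N$ have pmf $(0.6,0.2,0.2)$. Then every tuple in $\mathscr R_{\rm u}$ has $R_1^{\rm s}=R_2^{\rm s}=0$. The secrecy sum capacity is $C/2\approx0.107$ bit, and $\mathscr R$ attains it.*

*Proof:* See Appendix F. ∎

## VI. Conclusions

We enlarged the achievable region of the DM MAC-WT channel with confidential and open messages, and proved matching converses for two finite-field classes. The region is computable for each configuration, but we have no bound on the size of the configurations needed. We do not claim that it is the capacity region of every channel. In particular, Theorems 3 and 4 do not cover an eavesdropper whose noise is worse than Bob's.

## Appendix A: Proof of Theorem 1

We first evaluate the entropy that remains after random checks are revealed. We then apply an outer random code to the check values.

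### A. Entropy Given the Checks

Let $(Q^n,W^n,T^n)$ be i.i.d. Independently, draw $\lfloor nr_l/\lambda\rfloor$ checks of each type $l$. A check consists of independent uniform elements $h_1,\dots,h_n$ of $\mathcal H_l$. Let $\Gamma$ collect all these elements, and let $\Sigma_{\mathcal S}$ collect the values $\sum_ih_{i,\mathcal S}(W_i)$ of all checks, where $i$ is the time index.

**Lemma 3.** $\frac1nH(W^n|T^n,Q^n,\Gamma,\Sigma_{\mathcal S})\to E_{\mathcal S}(T)$.

*Proof:* Fix $D$. Given $\Gamma$ and the cosets $W_i+D$, each check value of type $l$ lies in a known coset of $D_{l,\mathcal S}$. So $\Sigma_{\mathcal S}$ has conditional entropy at most $n\rho_{\mathcal S}(D)$, and
$$H(W^n|T^n,Q^n,\Gamma,\Sigma_{\mathcal S})\ge nH(W|W+D,T,Q)-n\rho_{\mathcal S}(D).$$
This proves the lower bound.

For the upper bound, fix $\epsilon>0$. Call $w^n$ *plausible* for $(t^n,q^n)$ if, for every $D$,
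$$\prod_ip(w_i|w_i+D,t_i,q_i)\ge2^{-n(H(W|W+D,T,Q)+\epsilon)}.$$
There are finitely many subspaces, so $W^n$ is plausible with probability tending to one. Let $\mathcal L$ be the list of plausible sequences with check values $\Sigma_{\mathcal S}$.

Fix $(w^n,t^n,q^n)$, and classify each plausible $\tilde w^n$ by the span $D$ of the differences $\tilde w_i-w_i$. Sequences of class $D$ have the same cosets modulo $D$ as $w^n$. There are therefore at most $2^{n(H(W|W+D,T,Q)+\epsilon)}$ of them.

For such a sequence, $\sum_ih_{i,\mathcal S}(\tilde w_i-w_i)$ is a linear function of the uniform vector $(h_1,\dots,h_n)$. Its range is $D_{l,\mathcal S}$, so it is uniform on that space. All checks thus agree with probability
$$\prod_l|\mathbb F|^{-\lfloor nr_l/\lambda\rfloor\dim D_{l,\mathcal S}}=O(2^{-n\rho_{\mathcal S}(D)}).$$
Summing over $D$ gives $\mathbb E|\mathcal L|=O(2^{n(E_{\mathcal S}(T)+\epsilon)})$.

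The entropy in the lemma is at most
$$1+P\{W^n\notin\mathcal L\}\,n\log|\mathcal W|+\log(1+\mathbb E|\mathcal L|).$$
Since $E_{\mathcal S}(T)\ge0$, this is at most $n(E_{\mathcal S}(T)+\epsilon)+o(n)$. ∎

### B. Rate Allocation

The $V_k$ are independent given $Q$. Hence $f_0$ is nondecreasing, and
$$f_0(\mathcal S)=\sum_{k\in\mathcal S}H(V_k|Q)-H(V_{\mathcal K}|Y,Q)+H(V_{\bar{\mathcal S}}|Y,Q)$$
is submodular. Likewise,
$$g_0(\mathcal S)=\sum_{k\in\mathcal S}H(V_k|Q)-H(V_{\mathcal S}|Z,V_{\mathcal K\setminus\mathcal K'},Q)$$
is supermodular on the subsets of $\mathcal K'$. Both functions vanish at $\emptyset$.

The next lemma uses only these properties, and replaces the Fourier–Motzkin argument of [2]. It relies on Frank's sandwich theorem [19]: if $v$ is supermodular, $u$ is submodular, $v\le u$ and $u(\emptyset)=v(\emptyset)=0$, then some real vector $x$ satisfies $v(\mathcal S)\le x(\mathcal S)\le u(\mathcal S)$ for all $\mathcal S$.

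**Lemma 4.** *If $R^{\rm s}(\mathcal K\setminus\mathcal K')=0$ and (3) holds, there exist $\mathcal S_0\subseteq\mathcal K'$ with $R^{\rm s}(\mathcal S_0)=0$ and numbers $L_k\ge R_k$ such that*
$$L(\mathcal S)\le f_0(\mathcal S)\quad\forall\,\mathcal S\subseteq\mathcal K,\qquad L(\mathcal S)-R^{\rm s}(\mathcal S)\ge g_0(\mathcal S\cup\mathcal S_0)-g_0(\mathcal S_0)\quad\forall\,\mathcal S\subseteq\mathcal K'\setminus\mathcal S_0.$$

*Proof:* Taking $\mathcal S_1=\emptyset$ in (3) gives $R(\mathcal S)\le f_0(\mathcal S)$. So
$$u(\mathcal S)=\min_{\mathcal T\supseteq\mathcal S}\{f_0(\mathcal T)-R(\mathcal T)\}$$
is nondecreasing and submodular, with $u(\emptyset)=0$. Put $v(\mathcal S)=g_0(\mathcal S)-R^{\rm o}(\mathcal S)$ for $\mathcal S\subseteq\mathcal K'$.

If $R^{\rm s}(\mathcal S)>0$, the instances of (3) for the pairs $\mathcal S\subseteq\mathcal T$ have positive left sides. Their brackets can then be removed, which gives $v(\mathcal S)\le u(\mathcal S)$.

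Let $\mathcal S_0$ minimize $u-v$, choosing $\mathcal S_0=\emptyset$ if the minimum is zero. By the previous paragraph, $R^{\rm s}(\mathcal S_0)=0$. For $\mathcal S\subseteq\mathcal K'\setminus\mathcal S_0$,
$$v(\mathcal S\cup\mathcal S_0)-v(\mathcal S_0)\le u(\mathcal S\cup\mathcal S_0)-u(\mathcal S_0)\le u(\mathcal S).$$
Frank's theorem gives a vector $x$ on $\mathcal K'\setminus\mathcal S_0$ whose sums lie between the two ends. Since $u$ is nondecreasing, both bounds survive when we replace $x_k$ by $[x_k]^+$. Extend $x$ by zero and take $L_k=R_k+x_k$. ∎

### C. The Outer Code

The following is the case $\mathcal K'=\mathcal K$ of [2, Theorem 3] with prefixing and time sharing. We include a short proof, using the Jensen argument of [18].

**Lemma 5.** *Every tuple satisfying (3) with $\mathcal K'=\mathcal K$ lies in the capacity region.*

*Proof:* Multiply the rates by $1-\eta$, where $0<\eta<1$. Each inequality with a positive left side now has slack. So for small $\epsilon>0$, (3) still holds with $(1-\epsilon)f_0(\mathcal S)$ and $g_0(\mathcal S)+\epsilon|\mathcal S|$. Lemma 4 gives $L(\mathcal S)\le(1-\epsilon)f_0(\mathcal S)$ and
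$$L(\mathcal S)-R^{\rm s}(\mathcal S)\ge I(V_{\mathcal S};Z|V_{\mathcal S_0},Q)+\epsilon|\mathcal S|,\qquad\mathcal S\subseteq\bar{\mathcal S}_0.\tag{11}$$

**Codebook generation and encoding.** Draw $Q^n$ i.i.d. For user $k$, draw independent codewords from $\prod_ip(v_{ki}|q_i)$. They are indexed by the two messages and by a uniform dummy index of rate $L_k-R_k$. The chosen codeword is passed through $p(x_k|v_k,q)$. Let $\mathcal C$ denote the codebooks together with $Q^n$.

**Probability of error.** Bob uses joint typicality decoding. A nonempty set $\mathcal S$ of users can have wrong indices only if $L(\mathcal S)>0$, and then $L(\mathcal S)<f_0(\mathcal S)$. The average error probability vanishes by the packing lemma [20].

**Information leakage.** Write $V_k^n$ for the transmitted codewords. The users in $\mathcal S_0$ have no confidential messages, so
$$I(M^{\rm s}_{\mathcal K};Z^n|\mathcal C)\le I(M^{\rm s}_{\mathcal K};Z^n|V^n_{\mathcal S_0},\mathcal C)\le\mathbb E\log\frac{P(Z^n|M^{\rm s}_{\mathcal K},V^n_{\mathcal S_0},\mathcal C)}{p(Z^n|V^n_{\mathcal S_0},Q^n)},$$
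where $p$ denotes the memoryless law.

The numerator is an average over the open and dummy indices of the users in $\bar{\mathcal S}_0$. Group the index tuples by the set $\mathcal S$ on which they agree with the transmitted ones. Applying Jensen's inequality to the untransmitted codewords bounds the expectation by
$$\mathbb E\log\Bigg(1+\sum_{\emptyset\ne\mathcal S\subseteq\bar{\mathcal S}_0}2^{-n(L(\mathcal S)-R^{\rm s}(\mathcal S))}\,\frac{p(Z^n|V^n_{\mathcal S},V^n_{\mathcal S_0},Q^n)}{p(Z^n|V^n_{\mathcal S_0},Q^n)}\Bigg).$$
By (11) and Hoeffding's inequality, each summand is at most $2^{-n\epsilon/2}$ outside an event of exponentially small probability. The logarithm is always $O(n)$, so the expectation vanishes. Some sequence of codebooks therefore has vanishing error and leakage. Let $\eta\to0$. ∎

### D. Completion of the Proof

Fix $n$ and draw $(Q^n,W^n,X^n_{\mathcal K})$ i.i.d., with checks as in Lemma 3. Let $\Theta=(Q^n,\Gamma,\Sigma_\emptyset)$, and let $V_k$ collect the message check values of user $k$.

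Given $\Gamma$, each frozen value depends on one user's sequence only. Hence the pairs $(V_k,X_k^n)$ are independent given $\Theta$. Lemma 3 gives
$$I(W^n;T^n|V_{\mathcal S},\Theta)=nJ_{\mathcal S}(T)+o(n).$$
Since $V_{\mathcal K}$ is a function of $(W^n,\Theta)$, the chain rule yields
$$I(V_{\mathcal S};Y^n|V_{\bar{\mathcal S}},\Theta)=nf(\mathcal S)+o(n),\qquad I(V_{\mathcal S};Z^n|\Theta)=ng(\mathcal S)+o(n).$$

Take a tuple satisfying (2) and multiply it by $n(1-\eta)$. For large $n$, it satisfies (3) for the $n$-fold channel, with $\mathcal K'=\mathcal K$ and time-sharing variable $\Theta$. Apply Lemma 5 to that channel and let $\eta\to0$. Time sharing gives the convex hull. ∎

## Appendix B: Proof of Theorem 2

Suppose that (3) holds. Apply Lemma 4 and put $\mathcal O=\mathcal S_0\cup(\mathcal K\setminus\mathcal K')$. For $k\in\mathcal O$, take $U_k=V_k$ and $L_k'=0$. For the other users, take $U_k$ constant and $L'_k=L_k$. Then (4) is the first conclusion of Lemma 4 for the set $\mathcal A\cup(\mathcal S\setminus\mathcal O)$, and (5) is the second for $\mathcal S\setminus\mathcal O$. This proves the first inclusion.

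Now suppose that (4) and (5) hold, and set
$$\alpha_k=H(U_k|Q)-L_k+L_k',\qquad\alpha'_k=H(V_k|U_k,Q)-L_k'.$$
If $\alpha_k<0$, raise $L_k'$ until $\alpha_k=0$. This preserves (5). It also preserves (4): for $k\in\mathcal S\setminus\mathcal A$, use the inequality for $\mathcal A\cup\{k\}$, whose right side is larger by at most $H(U_k|Q)$. We may thus assume that all $\alpha_k\ge0$. Inequality (4) with $\mathcal A=\emptyset$ and $\mathcal S=\{k\}$ gives $\alpha_k'\ge0$.

Embed $W_k=(U_k,V_k)$ in two blocks of coordinates and make $W_k$ data. Use private frozen checks of weight $\alpha_k$ on the first block, and of weight $\alpha_k'$ on all of $W_k$.

The penalty of $D$ depends only on two sets of users: the set $\mathcal A$ on whose first block $D$ is nonzero, and the set $\mathcal B\supseteq\mathcal A$ on whose $W_k$ it is nonzero. For given $\mathcal A$ and $\mathcal B$, the largest $D$ makes $W+D$ equivalent to $(U_{\bar{\mathcal A}},V_{\bar{\mathcal B}})$. Therefore
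$$E_{\mathcal S}(T)=\max_{\mathcal A\subseteq\mathcal B\subseteq\bar{\mathcal S}}\big\{L(\mathcal A)+L'(\mathcal B\setminus\mathcal A)-I(V_{\mathcal B};T|U_{\bar{\mathcal A}},V_{\bar{\mathcal B}},Q)\big\}.\tag{12}$$
So $E_{\mathcal S}(\emptyset)=L(\bar{\mathcal S})$, and $E_{\mathcal S}(Y)=0$ by (4). It follows that
$$f(\mathcal S)=L(\mathcal S),\qquad L(\mathcal S)-g(\mathcal S)=E_\emptyset(Z)-E_{\mathcal S}(Z).$$

By Lemma 3, $E_\emptyset(T)-E_{\mathcal S}(T)$ is the limiting normalized conditional entropy of the message check values of $\mathcal S$. It cannot increase when $T=Z$ is replaced by $T=(Z,U_{\mathcal K})$. For this $T$, the maximum in (12) is attained with $\mathcal A=\emptyset$, because $\alpha_k\ge0$. Choosing $\mathcal B=\mathcal K$ in $E_\emptyset$, and using the chain rule and (5), we get
$$L(\mathcal S)-g(\mathcal S)\ge\min_{\mathcal B\subseteq\bar{\mathcal S}}\big\{L'(\bar{\mathcal B})-I(V_{\bar{\mathcal B}};Z|U_{\mathcal K},Q)\big\}\ge R^{\rm s}(\mathcal S).$$
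Consequently,
$$R^{\rm s}(\mathcal S)+R^{\rm o}(\mathcal S\setminus\mathcal S_1)\le R^{\rm s}(\mathcal S_1)+L(\mathcal S\setminus\mathcal S_1)\le f(\mathcal S)-g(\mathcal S_1),$$
which is (2). ∎

## Appendix C: Proof of Theorem 3

### A. Converse

For a given code, let $\psi(X_k|M)=I(X_k^n;X_k^n+N^n,B^n|M)$, and write $\psi(X_k)$ when there is no conditioning. By (A1), $\psi$ is unchanged if each symbol of $X_k^n$ is multiplied by an invertible matrix.

By (A2), Eve can simulate $\tilde Y=(\sum_k\mathbf G_kX_k+N,B)$. The inputs are independent, both unconditionally and given $M^{\rm s}_{\mathcal K}$. Hence
$$\psi(X_k)\le I(X^n_{\mathcal K};\tilde Y^n)=I(M^{\rm s}_{\mathcal K};\tilde Y^n)+I(X^n_{\mathcal K};\tilde Y^n|M^{\rm s}_{\mathcal K})\le o(n)+\sum_j\psi(X_j|M_j^{\rm s}).$$
Give Bob the inputs of all users other than $k$. Fano's inequality and the last bound yield
$$nR_k^{\rm s}-o(n)\le\psi(X_k)-\psi(X_k|M_k^{\rm s})\le\sum_{j\ne k}\psi(X_j|M_j^{\rm s})+o(n).\tag{13}$$

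Next, $\psi(X_j|M_j^{\rm s})\le nR_j^{\rm o}+\psi(X_j|M_j)+o(n)$, and
$$0\le\psi(X_j|M_j)\le I(X^n_{\mathcal K};Y^n|M_{\mathcal K})=I(X^n_{\mathcal K};Y^n)-I(M_{\mathcal K};Y^n)\le n\big(C-R(\mathcal K)\big)+o(n).$$
This proves $R(\mathcal K)\le C$. Substitution into (13) proves the rest of (8).

### B. Evaluation of Two Modes

Use the configuration of Lemma 1. Give each stream a matrix $\gamma_s$, and let $X_k=\mathbf H_k^{-1}\sum_s\gamma_sW_s$, summed over the streams of user $k$. Stream $s$ of user $k$ then reaches Bob with coefficient $\gamma_s$ and Eve with coefficient $\mathbf F_k\gamma_s$. We use two kinds of modes.

- **Jamming mode $\mathcal A$.** Every user has one jamming stream with $\gamma=\mathbf I$. Each $k\in\mathcal A$ also has $K-1$ data streams, with $\gamma=\mathbf F_k^{-1}\mathbf F_j$ for $j\ne k$. Put $m=1+(K-1)|\mathcal A|$.
- **Open mode $(j,\mathcal A)$, with $j\notin\mathcal A$.** User $j$ has one data stream with $\gamma=\mathbf I$. Each $k\in\mathcal A$ has one data stream with $\gamma=\mathbf F_k^{-1}\mathbf F_j$. The other users send zero. Put $m=1+|\mathcal A|$.

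In each mode take $\kappa=C/m$. Bob's coefficients form $m\le\nu$ distinct matrices, which are linearly independent by (A3).

For either receiver $T$, let $\mathcal G_{\mathcal S}$ be the span of its coefficients of the streams in $\mathcal P_{\mathcal S}$. Map each $\ell\in\mathbb F^{\mathcal P_{\mathcal S}}$ to the corresponding combination of these coefficients. Adding the kernel of this map to $\Lambda$ does not change the information term in (6). Hence
$$J_{\mathcal S}(T)=\min_{\mathcal V\subseteq\mathcal G_{\mathcal S}}\{\kappa\operatorname{codim}\mathcal V+\chi_T(\mathcal V)\}.\tag{14}$$
Here $\chi_T(\mathcal V)$ is the mutual information across the receiver's additive channel, for an input uniform on the sum of the images of the matrices in $\mathcal V$.

**Bob.** By (A1), $\chi_Y$ depends only on the dimension $t$ of that input subspace. Its increment from $t-1$ to $t$ is the information that the output gives about one coordinate of a uniform vector when $d-t$ other coordinates are known. This is nonincreasing in $t$. Since the value at $t=d$ is $C$, we have $\chi_Y\ge tC/d$.

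If $0<\dim\mathcal V<m$, (A3) gives $\chi_Y(\mathcal V)\ge(1-1/\nu)C\ge(m-1)\kappa$. If $\dim\mathcal V=m$, then $\mathbf I\in\mathcal V$ and $\chi_Y(\mathcal V)=C=m\kappa$. Thus $\chi_Y(\mathcal V)\ge\kappa\dim\mathcal V$ in all cases, and (14) gives $J_{\mathcal S}(Y)=\kappa\dim\mathcal G_{\mathcal S}$. So $f(\mathcal S)$ is $\kappa$ times the number of data streams of the users in $\mathcal S$.

**Eve.** In a jamming mode, $\mathcal G_{\mathcal S}=\operatorname{span}\{\mathbf F_1,\dots,\mathbf F_K\}$ for every $\mathcal S$, so $g\equiv0$. Hence $\mathscr R$ contains the tuple with $R_k^{\rm s}=(K-1)\kappa$ for $k\in\mathcal A$, and all other rates zero.

In an open mode, every coefficient equals $\mathbf F_j$. Then $g(\mathcal S_1)=0$ unless $\mathcal S_1\supseteq\mathcal A\cup\{j\}$, and always $g(\mathcal S_1)\le\kappa$. Hence $\mathscr R$ contains the tuple with $R_j^{\rm o}=\kappa$, $R_k^{\rm s}=\kappa$ for $k\in\mathcal A$, and all other rates zero.

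### C. Time Sharing

Take a tuple satisfying (8), and put $\sigma=C-R(\mathcal K)$. By (8), there is a pmf $\pi$ on the subsets of $\mathcal K$ with
$$\sum_{\mathcal A\ni k}\pi(\mathcal A)\,\big((K-1)\sigma+R^{\rm o}(\mathcal K\setminus\{k\})\big)=R_k^{\rm s},\qquad\forall\,k.$$

For each $\mathcal A$, use jamming mode $\mathcal A$ for a time fraction $\pi(\mathcal A)\sigma/\kappa$. For each $\mathcal A$ and $j$, use open mode $(j,\mathcal A\setminus\{j\})$ for a fraction $\pi(\mathcal A)R_j^{\rm o}/\kappa$. In each case $\kappa$ is that of the mode used.

The resulting rates are exactly the given ones. Since $1/\kappa=m/C$, the fractions sum to $(\sigma+R^{\rm o}(\mathcal K)+R^{\rm s}(\mathcal K))/C=1$. The tuple therefore lies in $\mathscr R$. ∎

## Appendix D: Proof of Lemma 2

The $\mathbf F_k$ are independent uniform invertible matrices. Fix a nontrivial combination
$$\mathbf A=c_0\mathbf I+\sum_{j\ne k}c_{kj}\mathbf F_k^{-1}\mathbf F_j.$$
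If all $c_{kj}$ vanish, then $\mathbf A$ is invertible. Otherwise, fix $k$ with some $c_{kj}\neq0$, and fix $v\ne0$. Put $y_i=\mathbf F_iv$ and $u_i=\sum_{j\ne i}c_{ij}y_j$, so that $\mathbf Av=c_0v+\sum_i\mathbf F_i^{-1}u_i$.

The $y_i$ are independent uniform nonzero vectors. Hence $u_k\in\operatorname{span}\{y_k\}$ with probability at most $|\mathbb F|/(|\mathbb F|^d-1)$.

Outside this event, condition on all $y_i$ and on all $\mathbf F_i$ with $i\ne k$. Then $\mathbf F_k^{-1}u_k$ is uniform outside $\operatorname{span}\{v\}$, and the other terms are fixed. So $\mathbf Av=0$ has conditional probability at most $1/(|\mathbb F|^d-|\mathbb F|)$.

Summing over $v$ gives $\mathbb E|\ker\mathbf A|\le1+|\mathbb F|+3/2\le3|\mathbb F|$. Markov's inequality and a union bound over the at most $|\mathbb F|^\nu$ combinations complete the proof. ∎

## Appendix E: Proof of Theorem 4

**Converse.** Bob knows $A^n$, so (A1) shows that (13) also holds for this channel. Use its outer bound for user 1 and its first inequality for user 2:
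$$nR^{\rm s}(\mathcal K)\le\psi(X_2|M_2^{\rm s})+\psi(X_2)-\psi(X_2|M_2^{\rm s})+o(n)=\psi(X_2)+o(n).$$
Also,
$$nR_1-o(n)\le I(X_1^n;Y^n)=I(X_1^n,X_2^n;Y^n)-\psi(X_2)\le nC-\psi(X_2).$$
Adding gives $R^{\rm s}(\mathcal K)+R_1\le C$. Exchanging the users gives the bound with $R_2$. The bound $R_1+R_2\le C$ follows from Fano's inequality.

Finally, given $A^n$, Eve can simulate Bob's outputs at the times with $A_i=1$. Every other output carries at most $C$ bits. Thus $I(M^{\rm s}_{\mathcal K};Y^n)\le I(M^{\rm s}_{\mathcal K};Z^n)+n(1-\beta)C$, which gives the remaining bound.

**Achievability.** Take a tuple satisfying (10). Apply Lemma 1 with the two data streams $W_k=X_k$, and with $\kappa=C-R^{\rm s}(\mathcal K)$. Then $\beta C\le\kappa\le C$.

For Bob, the information term in (6) is $C$ times the probability that $(1,A)$ is not orthogonal to $\Lambda$. A line is orthogonal to $(1,A)$ for at most one value of $A$, and each value has probability at most $\beta$. Since $2\kappa\ge C$ and $\kappa+(1-\beta)C\ge C$, we obtain $J_\emptyset(Y)=C$. Also $J_{\{k\}}(Y)=\kappa$ and $J_{\mathcal K}(Y)=0$.

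For Eve, the information term is zero if $\Lambda$ is orthogonal to $(1,1)$. Otherwise it is at least $C$, by (A2). Hence $J_{\mathcal S}(Z)=\kappa$ for $\mathcal S\ne\mathcal K$, and $J_{\mathcal K}(Z)=0$.

Therefore $f(\{k\})=\kappa$, $f(\mathcal K)=C$, $g(\{k\})=0$ and $g(\mathcal K)=\kappa$. Condition (2) reduces to $R_k\le\kappa$, $R_1+R_2\le C$ and $R^{\rm s}(\mathcal K)\le C-\kappa$. These hold by (10) and the choice of $\kappa$. ∎

## Appendix F: Proof of Theorem 5

The statements about $\mathscr R$ follow from Theorems 3 and 4. For $\mathscr R_{\rm u}$, (4) and (5) imply
$$R(\mathcal K)\le I(V_{\mathcal K};Y|Q),\qquad R^{\rm s}(\mathcal K)\le I(V_{\mathcal K};Y|U_{\mathcal K},Q)-I(V_{\mathcal K};Z|U_{\mathcal K},Q).\tag{15}$$
The pairs $(V_k,X_k)$ are independent given $(U_{\mathcal K},Q)$. In each case we derive a linear inequality in the rates, which then holds on the closed convex hull.

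**(a)** Here $C=\theta d\lambda$. Let $S=\sum_k\mathbf H_kX_k$. The entropy of a sum of independent terms lies between the largest of their entropies and the sum of their entropies. Hence
$$I(V_{\mathcal K};Y|U_{\mathcal K},Q)\le\theta\sum_kH(X_k|U_k,Q),$$
$$I(V_{\mathcal K};Z|U_{\mathcal K},Q)\ge\frac1K\sum_kH(X_k|U_k,Q)-\sum_kH(X_k|V_k,Q).$$
Since $\theta\le1/K$, (15) gives
$$R^{\rm s}(\mathcal K)\le\sum_kH(X_k|V_k,Q)\le KH(S|V_{\mathcal K},Q).$$
It also gives $R(\mathcal K)\le C-\theta H(S|V_{\mathcal K},Q)$. Thus $\theta R^{\rm s}(\mathcal K)\le K(C-R(\mathcal K))$ on $\mathscr R_{\rm u}$, which proves (a).

**(b)** By (15), it suffices to show that $I(V_1,V_2;Y)\le I(V_1,V_2;Z)$ whenever $(V_1,X_1)$ and $(V_2,X_2)$ are independent. We work in nats.

Let $\omega=e^{2\pi i/3}$ and $\zeta_k=\mathbb E[\omega^{X_k}|V_k]$. By independence, $\zeta_1\zeta_2$ and $\zeta_1\bar\zeta_2$ have the same variance,
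$$\tau=\mathbb E|\zeta_1|^2\,\mathbb E|\zeta_2|^2-|\mathbb E\zeta_1|^2\,|\mathbb E\zeta_2|^2.$$
If $\Delta$ is the difference of two pmfs on $\mathbb F_3$, then
$$\|\Delta\|_2^2=\tfrac23\Big|\sum_x\Delta(x)\omega^x\Big|^2,\qquad\|\Delta\|_1^2\ge2\|\Delta\|_2^2.$$

Given $(V_1,V_2)$, the Fourier coefficient of $Z$ is $\zeta_1\zeta_2$. Pinsker's inequality therefore gives $I(V_1,V_2;Z)\ge\frac23\tau$.

Given also $A$, the coefficient of $X_1+AX_2+N$ is $0.4\,\zeta_1\zeta_2$ or $0.4\,\zeta_1\bar\zeta_2$. Each value of this output has probability at least $0.2$. Bounding relative entropy by the $\chi^2$ divergence gives
$$I(V_1,V_2;Y)\le\frac{0.4^2}{0.2}\cdot\frac23\tau\le\frac23\tau.$$
This proves (b). ∎
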